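# On Misspecified Softmax Gating Mixture of Experts: One Spare Expert Replaces Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax gating mixtures of $k$ experts form a non-convex class, so the classical theory of least squares gives no fast rate when the regression function lies outside the model. We show that a single additional expert removes this obstacle. Our estimator fits a mixture of $k$ experts and a mixture of $k+1$ experts jointly, with a fixed quadratic penalty on their disagreement. The larger mixture predicts as well as the best mixture of $k$ experts up to an additive error $\mathcal O(1/n)$, uniformly over all bounded regression functions. This holds for every input distribution and every analytic expert function, including smooth networks of any depth, without any identifiability condition. Neither ingredient can be dropped, already for linear experts. Every estimator with $k$ experts has worst-case excess risk of order at least $n^{-1/2}$. Ordinary least squares with $k+1$ experts has worst-case excess risk $n^{-1/2+o(1)}$, and it remains polynomially slower than $1/n$ with any fixed number of additional experts.

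## 1. Introduction

A softmax gating mixture of experts (MoE) predicts with a weighted average of expert functions, where the weights depend on the input (Jacobs et al., 1991; Jordan & Jacobs, 1994). It has become a standard component of large neural networks (Shazeer et al., 2017). Most of its statistical theory assumes that the data come from the model. Ho et al. (2022) and Nguyen et al. (2023) studied maximum likelihood for Gaussian MoE. Nguyen, Ho & Rinaldo (2024; 2025) turned to regression, and obtained the $L^2$ rate $\sqrt{\log(n)/n}$ for the least squares estimator (LSE) when the regression function is itself a MoE. Their 2024 paper leaves open the case of an arbitrary regression function. It also names the obstacle: the theory of misspecified least squares (van de Geer, 2000) requires a convex class.

Partial answers are available. Ghosh, Nguyen & Rinaldo (2026) proved a fixed-design oracle inequality for the LSE with a fast remainder, but with the approximation error multiplied by three. He et al. (2026) obtained oracle bounds for learning the router by a discretization scheme. In general, an estimator confined to a non-convex class cannot have both leading constant one and a fast remainder (Lee et al., 1998; see also Mendelson, 2008). The usual remedy is to average two members of the class, as in the star estimator (Audibert, 2007; Liang et al., 2015; Kanade et al., 2022). However, writing an average of two mixtures of $k$ experts over a common softmax denominator produces up to $2k^2$ experts.

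In this paper, we show that $k+1$ experts are enough, that $k$ are not, and that the LSE fails to exploit the extra expert.

**Set-up.** We observe i.i.d. pairs
$$Y_i=g(X_i)+\varepsilon_i,\qquad X_i\sim\mu,\qquad i=1,\dots,n,$$
where $g$ is an arbitrary bounded function. Given an expert function $h(x,\eta)$, consider the mixtures
$$f(x)=\sum_{i=1}^{K}\frac{w_i\exp(\beta_i^\top x)}{\sum_{j=1}^K w_j\exp(\beta_j^\top x)}\,\big(h(x,\eta_i)+c_i\big).\tag{1}$$
Fix $B>0$ and a compact set $\Omega\subset\mathbb R^q$. For $\kappa\ge0$, let $\mathcal F_K^\kappa$ be the set of functions (1) with $w$ in the probability simplex, $\eta_i\in\Omega$, $\|\beta_i\|\le B+\kappa$ and $|c_i|\le\kappa$. The benchmark class is $\mathcal F_k:=\mathcal F_k^0$. The fitted class will be $\mathcal F_{k+1}^\kappa$, where the slack $\kappa>0$ may be arbitrarily small.

For a benchmark class $\mathcal F$, the *excess risk* of $f$ is
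$$\mathcal E(f):=\|f-g\|_\mu^2-\min_{f'\in\mathcal F}\|f'-g\|_\mu^2 .$$
Let $R_n(f):=n^{-1}\sum_i(Y_i-f(X_i))^2$. Given a fitted class $\mathcal F^+\supset\mathcal F$, the *coupled least squares estimator* (CLSE) is the first component of
$$(\widehat f_n,\widetilde f_n)\in\operatorname*{arg\,min}_{f\in\mathcal F^+,\ f'\in\mathcal F}\Big\{R_n(f)+R_n(f')+\tfrac12\|f-f'\|_n^2\Big\}.\tag{2}$$
Without the last term, $\widehat f_n$ would be the over-specified LSE. Penalties of this kind appear in mutual learning (Zhang et al., 2018) and in Q-aggregation (Dai et al., 2012).

**Challenges.** There are two difficulties.

**(C.1) Ties.** Two mixtures of $k$ experts at distance $\Delta$ may fit $g$ almost equally well. Choosing between them from data then costs about $\Delta/\sqrt n$. Averaging them gains a multiple of $\Delta^2$, which pays for this cost up to $\mathcal O(1/n)$. We must obtain a gain of the same order from one extra expert, although the average is not in the fitted class.

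**(C.2) Singularities.** The bound must hold uniformly in $g$. The best approximation can therefore have coinciding experts, coinciding gates, vanishing weights or redundant neurons. A Taylor expansion of fixed order under a linear independence condition does not cover these cases.

*Table 1. Worst-case excess risk against the best mixture of $k$ experts. The lower bounds are proved for linear experts.*

| Estimator | Fitted experts | Excess risk | Theorem |
|---|---|---|---|
| Best possible | $k$ | $n^{-1/2}$ | 4.1 |
| LSE | $k+1$ | $n^{-1/2+o(1)}$ | 4.2 |
| LSE | any fixed $K>k$ | $\gtrsim n^{-\alpha}$ for some $\alpha<1$ | 4.2 |
| CLSE | $k+1$ | $n^{-1}$ | 3.2 |

**Overall contributions.** Table 1 summarizes the rates.

**1. A substitute for convexity.** We introduce *probing extensions*, and show in Theorem 2.3 that they give the rate $1/n$ for every compact analytic model.

**2. One spare expert.** Cloning one expert yields a probing extension of the softmax gating MoE. This gives our main result, Theorem 3.2. For non-smooth experts, Theorem 3.4 gives a distribution-free bound with $2k$ experts.

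**3. Lower bounds.** Theorems 4.1 and 4.2 show that the rate $1/n$ is lost if we remove either the spare expert or the coupling.

**Practical implications.** Over-specification is usually seen as the price of not knowing the number of experts. Under misspecification it is also a resource, provided that the larger model is tied to a smaller one. Moreover, the drop in training loss caused by one more expert bounds the error of the $k$-expert fit (Proposition 3.3).

**Outline.** Section 2 treats general analytic models, Section 3 the softmax gating MoE, and Section 4 the lower bounds. Section 5 concludes. Proofs are in the supplementary material.

**Notations.** We write $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_\mu$ for the inner product and norm of $L^2(\mu)$, and $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for their empirical versions. The law of $(X,Y)$ is $P$, the empirical measure is $P_n$, and $R(f):=\mathbb E(Y-f(X))^2$. Positive constants $c,C$ may change between lines and never depend on $n$ or $g$. Finally, $t_+:=\max(t,0)$.

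## 2. The Excess Risk Rate for Analytic Models

In this section, we isolate the property of the fitted class that makes the CLSE fast.

**Assumptions.** The following are in force throughout.

**(A.1)** The input space $\mathcal X$ is the closed unit ball of $\mathbb R^d$, and $\mu$ is any probability measure on it.

**(A.2)** We have $|g|\le M$, and the $\varepsilon_i$ are $\mathcal N(0,\nu)$ variables independent of the inputs, where $M,\nu>0$ are fixed. Suprema over $g$ range over all such measurable functions.

**Definition 2.1 (Analytic family).** A class $\{f_\theta:\theta\in\Xi\}$ is an *analytic family* if $\Xi$ is a compact subset of a Euclidean space and $(x,\theta)\mapsto f_\theta(x)$ is real-analytic on a neighborhood of $\mathcal X\times\Xi$.

**Definition 2.2 (Probing extension).** A class $\mathcal F^+\supset\mathcal F$ is a *probing extension* of $\mathcal F$ if there is a set $\mathcal T=-\mathcal T$ of smooth functions, with dense span in $C(\mathcal X)$, that has the following property. For each $\psi\in\mathcal T$ there is a constant $C_\psi$ such that, for all $f\in\mathcal F$ and $t\in[0,1]$, there are finitely many $f_i\in\mathcal F^+$ and probability weights $p_i$ with
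$$\max_i\|f_i-f\|_\infty\le C_\psi t,\qquad\Big\|\sum_ip_if_i-f-t\psi\Big\|_\infty\le C_\psi t^2 .$$

Thus a small random move within $\mathcal F^+$ shifts $f$ in the direction $\psi$ on average. It is essential that the same directions are available at every $f$.

**Example.** Let $\mathcal F$ be any analytic family, and let $\sigma$ be a non-polynomial analytic activation. Adding one neuron $c\,\sigma(a^\top x+b)$ with $\|a\|,|b|,|c|\le\kappa$ gives a probing extension, with $\mathcal T=\{\pm\kappa\sigma(a^\top x+b)\}$. The span is dense because differentiation in $a$ at $a=0$ produces every monomial.

**Theorem 2.3.** *Let $\mathcal F$ and $\mathcal F^+$ be analytic families such that $\mathcal F^+$ is a probing extension of $\mathcal F$. There is a constant $C$, depending only on $\mathcal F,\mathcal F^+,\mu,M,\nu$, such that the CLSE satisfies*
$$\sup_g\ \mathbb E\big[\mathcal E(\widehat f_n)_+\big]\le C/n\qquad\text{for all }n\ge1 .$$

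The proof is in Appendix A.1. Its idea is as follows. If two members of $\mathcal F$ can hardly be improved within $\mathcal F^+$, both residuals are nearly orthogonal to $\mathcal T$. So is the difference of the residuals, which no longer involves $g$. A Noetherian argument shows that finitely many elements of $\mathcal T$ control this difference with a Lipschitz constant, even at singular parameters. Hence, of two members at distance $\Delta$, at least one can be improved by $c\Delta^2$. The objective (2) collects this gain whichever of the two it belongs to.

## 3. Softmax Gating Mixture of Experts

From now on, the benchmark class is $\mathcal F=\mathcal F_k$.

### 3.1. On Analytic Experts

We call the experts *analytic* if $h$ is real-analytic on a neighborhood of $\mathcal X\times\Omega$. This covers linear and polynomial experts. It also covers networks of any width and depth built from sigmoid, tanh, GELU, SiLU or SwiGLU units.

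**Proposition 3.1.** *For bounded experts, $K>k$ and $\kappa>0$, the class $\mathcal F_K^\kappa$ is a probing extension of $\mathcal F_k$.*

The proof, in Appendix A.2, exploits a symmetry of the gate. Cloning all experts with a common shift of their gating slopes leaves the mixture unchanged. Zhang & Zhang (2026) noted this as an obstruction to identifiability. We clone one random expert and also shift its output. To first order, only the output shift survives the averaging.

For analytic experts, every $\mathcal F_K^\kappa$ is an analytic family. Theorem 2.3 therefore gives our main result.

**Theorem 3.2.** *Let the experts be analytic, let $k\ge1$ and $\kappa>0$, and take $\mathcal F^+=\mathcal F_{k+1}^\kappa$. For every $\mu$, there is a constant $C$ such that, for all $n$ and all $g$,*
$$\mathbb E\|\widehat f_n-g\|_\mu^2\le\min_{f\in\mathcal F_k}\|f-g\|_\mu^2+\frac Cn .$$
*Moreover, $\mathbb E[\mathcal E(\widehat f_n)_+]\le C/n$. The same holds with any fixed number $K>k$ of fitted experts.*

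We make three comments.

**(i)** The rate is optimal whenever $\mathcal F_k$ contains a non-constant continuous path in $L^2(\mu)$. Indeed, Le Cam's two-point bound applies to two members of the path at distance $cn^{-1/2}$.

**(ii)** The best approximation need not be unique, and no identifiability condition is used. The depth of the experts affects only the constant.

**(iii)** The estimator does not use $\mu$, $M$ or $\nu$, and its penalty does not depend on $n$.

The same argument controls the distance from the ordinary $k$-expert LSE to its population target.

**Proposition 3.3.** *In the setting of Theorem 3.2, let $\check f_n$ minimize $R_n$ over $\mathcal F_k$, and let $\widehat\Delta_n:=\min_{\mathcal F_k}R_n-\min_{\mathcal F_{k+1}^\kappa}R_n$. There is a random variable $Z_n$ with $\mathbb EZ_n^2\le C/n$ such that every best approximation $\bar f\in\mathcal F_k$ of $g$ satisfies*
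$$\|\check f_n-\bar f\|_\mu^2\le C\big(\widehat\Delta_n+Z_n^2\big).$$

See Appendix A.3 for the proof. The quantity $\widehat\Delta_n$ is observable, and the approximation error does not appear in the bound. Wherever a parameter loss is dominated by the $L^2$ distance to $\bar f$, the bound transfers to the fitted experts.

### 3.2. On General Experts

For non-analytic experts such as ReLU networks, the same estimator is fast once the number of experts is doubled.

**Theorem 3.4.** *Suppose that $\Omega$ lies in the unit ball, that $|h|\le M$, and that $h$ is $L$-Lipschitz in $\eta$ uniformly in $x$, with $L\ge1$. Take $\mathcal F^+=\mathcal F_{2k}^{B}$. Then, for every $\mu$ and $n\ge2$,*
$$\sup_g\ \mathbb E\big[\mathcal E(\widehat f_n)_+\big]\le C\,\frac{k(d+q)\log(nL)\log n}{n},$$
*where $C$ depends only on $B,M,\nu$.*

For input-independent gates, doubling is immediate because the midpoint of two mixtures has $2k$ components. For softmax gates, the proof in Appendix A.4 replaces the midpoint by an identity that produces the geometric mean of the two softmax denominators.

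## 4. Linear Experts

In this section, $h(x,(a,b))=a^\top x+b$, and $\Omega$ contains the origin in its interior. In particular, $\Omega$ may be convex, so that all non-convexity comes from the gate. Theorem 3.2 applies to both settings below.

### 4.1. On Estimators without a Spare Expert

**Theorem 4.1.** *Let $k\ge2$ and $d=k+1$, and let $\mu$ be uniform on $\mathcal X$. For all large $n$,*
$$\inf_{\overline f_n}\ \sup_g\ \mathbb E\,\mathcal E(\overline f_n)\ge c\,n^{-1/2},$$
*where the infimum is over all estimators that output a softmax gating mixture of $k$ linear experts, with no restriction on its parameters.*

The proof is in Appendix A.5. Unlike the classical lower bounds for non-convex classes, this one lets the estimator leave the benchmark class. It shows that the slack $\kappa$ alone does not explain Theorem 3.2.

### 4.2. On Least Squares without Coupling

**Theorem 4.2.** *Let $d=1$, let $\mu$ be uniform on $[-1,1]$, and let $K>k\ge3$ and $\kappa>0$. Let $\widehat f_n^{\,\mathrm{LS}}$ minimize $R_n$ over $\mathcal F_K^\kappa$. There is $\alpha<1$ such that, for all large $n$,*
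$$c\,n^{-\alpha}\le\sup_g\ \mathbb E\,\mathcal E(\widehat f_n^{\,\mathrm{LS}})\le C\,n^{-1/2}.$$
*If $K=k+1$, the lower bound holds for every $\alpha>1/2$, with $c$ depending on $\alpha$.*

The proof is in Appendix A.6. The cause is the complex zeros of the softmax denominator. We construct an oscillating residual that is almost orthogonal to every local modification of a benchmark mixture, but correlates with the sharpest available gate. The LSE cannot use both that gate and the benchmark mixture, so it faces a new tie.

## 5. Conclusions

We have determined how many experts are needed to compete at the parametric rate with the best softmax gating mixture of $k$ analytic experts, under arbitrary misspecification. The answer is $k+1$: this number always suffices, and $k$ does not suffice in general. The rate is attained by coupled least squares but not by ordinary least squares.

**Limitations.**

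**(L.1)** The constant in Theorem 3.2 is not explicit and depends on $\mu$ and on the architecture. The explicit bound in Theorem 3.4 uses $2k$ experts.

**(L.2)** Our upper bounds concern global minimizers and prediction. Parameter rates require an additional identifiability argument.

**Future directions.** It would be useful to quantify the constant for specific architectures, and to find the exact exponent of the LSE when $K>k+1$. Sparse gates are another natural target, since they are not analytic.

---

# Supplementary Material

Appendix A proves the main results. Appendix B proves two auxiliary lemmas.

## A. Proofs of Main Results

Throughout, $\bar f$ denotes a best approximation of $g$ in $\mathcal F$, so that $\mathcal E(f)=R(f)-R(\bar f)$.

### A.1. Proof of Theorem 2.3

We establish an offset inequality in the sense of Liang et al. (2015) and Kanade et al. (2022).

**Step 1: The effect of coupling.** For $f\in\mathcal F$, define the gain
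$$\begin{aligned}\Gamma(f)&:=\max_{f^+\in\mathcal F^+}\Big\{R_n(f)-R_n(f^+)-\tfrac12\|f^+-f\|_n^2\Big\}\\&=\max_{f^+\in\mathcal F^+}\Big\{2\langle Y-f,f^+-f\rangle_n-\tfrac32\|f^+-f\|_n^2\Big\}\ge0 .\end{aligned}\tag{3}$$
Minimizing (2) over its first argument shows that $\widetilde f_n$ minimizes $2R_n-\Gamma$ over $\mathcal F$. Hence
$$R_n(\widetilde f_n)\le R_n(\bar f)-\tfrac12\Gamma(\bar f)+\tfrac12\Gamma(\widetilde f_n).$$
Moreover, $R_n(\widehat f_n)=R_n(\widetilde f_n)-\Gamma(\widetilde f_n)-\frac12\|\widehat f_n-\widetilde f_n\|_n^2$. Therefore
$$R_n(\widehat f_n)\le R_n(\bar f)-\tfrac12\Big[\Gamma(\bar f)+\Gamma(\widetilde f_n)+\|\widehat f_n-\widetilde f_n\|_n^2\Big].\tag{4}$$
This step does not use analyticity.

**Step 2: Finitely many test functions suffice.** Fix an integer $s>d/2$. The Sobolev space $H^s$ of the ball embeds in $C(\mathcal X)$, and multiplication is continuous on it (Adams & Fournier, 2003). Let $\mathbb H$ be the space of restrictions of its elements to $\operatorname{supp}\mu$, with the quotient norm. This is a Hilbert space, with
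$$\sup_{\operatorname{supp}\mu}|u|\le C\|u\|_{\mathbb H},\qquad\|uv\|_{\mathbb H}\le C\|u\|_{\mathbb H}\|v\|_{\mathbb H}.$$

Write $\mathcal F^+=\{f_\theta:\theta\in\Xi\}$. The function $f_\theta(x)$ extends holomorphically to a complex neighborhood of $\mathcal X\times\Xi$. By Cauchy's estimates, its Taylor series in $\theta$ converge locally in $C^s(\mathcal X)$. Thus $(\theta,\theta')\mapsto f_\theta-f_{\theta'}$ is an analytic map into $\mathbb H$.

The functionals $\langle\cdot,\psi\rangle_\mu$ with $\psi\in\mathcal T$ separate the points of $\mathbb H$, because $\mathcal T$ has dense span. By Lemma B.1, there are $\psi_1,\dots,\psi_J\in\mathcal T$ such that
$$\|u\|_{\mathbb H}\le C\max_j|\langle u,\psi_j\rangle_\mu|\le C'\|u\|_\mu\qquad\text{for all }u\in\mathcal F^+-\mathcal F^+.\tag{5}$$

**Step 3: Deviations.** Let
$$Z_n:=\sup_{\|u\|_{\mathbb H}\le1}|(P_n-P)u(X)|+\sup_{\|u\|_{\mathbb H}\le1}|(P_n-P)Yu(X)|+\big|(P_n-P)|Y|\big|.$$
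Each term is the norm of an average of centered i.i.d. vectors in a Hilbert space, whose second moments are bounded uniformly in $g$. Hence $\mathbb EZ_n^2\le C/n$.

For $f,f'\in\mathcal F^+$, the difference of the squared losses is $(f-f')(f+f')-2Y(f-f')$. The product bound in $\mathbb H$ and (5) give
$$\big|[R(f)-R(f')]-[R_n(f)-R_n(f')]\big|\le CZ_n\|f-f'\|_\mu .\tag{6}$$
Similarly, $|\langle u,\psi_j\rangle_n-\langle u,\psi_j\rangle_\mu|\le CZ_n\|u\|_{\mathbb H}$. By (5), there is thus $c_0>0$ such that, on the event $\{Z_n\le c_0\}$, we have $P_n|Y|\le C$ and
$$\|u\|_\mu\le C\max_j|\langle u,\psi_j\rangle_n|\le C'\|u\|_n\qquad\text{for all }u\in\mathcal F^+-\mathcal F^+.\tag{7}$$

**Step 4: Two distant models cannot both have a small gain.** Work on $\{Z_n\le c_0\}$. Take $f\in\mathcal F$ and $\psi=\pm\psi_j$. Insert the functions $f_i$ of Definition 2.2 into (3) and average with the weights $p_i$. This gives
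$$\Gamma(f)\ge2t\,|\langle Y-f,\psi_j\rangle_n|-C_1t^2\qquad\text{for all }t\in[0,1].$$
Enlarge $C_1$ so that it also bounds $|\langle Y-f,\psi_j\rangle_n|$, and take $t=|\langle Y-f,\psi_j\rangle_n|/C_1$. We obtain $\langle Y-f,\psi_j\rangle_n^2\le C_1\Gamma(f)$. Since $f-f'=(Y-f')-(Y-f)$, inequality (7) yields
$$\|f-f'\|_\mu^2\le C\,[\Gamma(f)+\Gamma(f')]\qquad\text{for all }f,f'\in\mathcal F.\tag{8}$$

**Step 5: Conclusion.** On $\{Z_n\le c_0\}$, inequalities (4), (7) and (8) imply
$$R_n(\widehat f_n)\le R_n(\bar f)-c\|\widehat f_n-\bar f\|_\mu^2 .$$
By (6),
$$\mathcal E(\widehat f_n)\le CZ_n\|\widehat f_n-\bar f\|_\mu-c\|\widehat f_n-\bar f\|_\mu^2\le C'Z_n^2 .$$
On $\{Z_n>c_0\}$, the bound $\mathcal E(\widehat f_n)\le CZ_n^2$ holds because $\mathcal E$ is bounded on $\mathcal F^+$. Taking expectations completes the proof. ∎

### A.2. Proof of Proposition 3.1

Take $\mathcal T=\{\pm\kappa e^{\gamma^\top x}:\|\gamma\|\le\kappa\}$. Differentiation in $\gamma$ shows that its closed span contains all polynomials.

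Let $f\in\mathcal F_k$ have weights $w_i$, slopes $\beta_i$, experts $h_i$ and denominator $D(x)=\sum_iw_ie^{\beta_i^\top x}\ge e^{-B}$. Form $f_i$ by adding the expert $h_i\pm\kappa$ with slope $\beta_i+\gamma$ and weight $t$, and then dividing all weights by $1+t$. Then $f_i\in\mathcal F_{k+1}^\kappa\subset\mathcal F_K^\kappa$, and
$$f_i-f=\frac{tE_i}{1+tE_i}\,(h_i\pm\kappa-f),\qquad E_i:=\frac{e^{(\beta_i+\gamma)^\top x}}{D(x)}\le e^{2B+\kappa}.$$
Thus $f_i-f=tE_i(h_i\pm\kappa-f)+\mathcal O(t^2)$ uniformly. With $p_i=w_i$,
$$\sum_iw_iE_i\,(h_i\pm\kappa-f)=e^{\gamma^\top x}(f\pm\kappa-f)=\pm\kappa e^{\gamma^\top x}.$$
Both conditions of Definition 2.2 follow. ∎

### A.3. Proof of Proposition 3.3

Take $Z_n$ from Appendix A.1. The claim is trivial on $\{Z_n>c_0\}$, so assume $Z_n\le c_0$. By (3), $\Gamma(\check f_n)\le\widehat\Delta_n$ and
$$\Gamma(\bar f)\le\widehat\Delta_n+R_n(\bar f)-R_n(\check f_n)\le\widehat\Delta_n+CZ_n\|\check f_n-\bar f\|_\mu .$$
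The last step uses (6) and $R(\bar f)\le R(\check f_n)$. Substitute both bounds into (8) and solve the resulting quadratic inequality. ∎

### A.4. Proof of Theorem 3.4

In this proof, constants depend only on $B,M,\nu$.

**Step 1: A rational approximation of the square root.** We use a classical Padé identity (Kenney & Laub, 1994), whose derivation we recall. For an integer $m\ge1$, $j=1,\dots,m$ and $E>0$, put
$$\phi_j=\frac{(2j-1)\pi}{4m},\quad p_j=\frac1{m\sin^2\phi_j},\quad s_j(E)=\frac{E\tan^2\phi_j}{1+E\tan^2\phi_j},\quad\rho=\frac{\sqrt E-1}{\sqrt E+1}.$$
The Poisson kernel formula reads
$$\frac{\sqrt E}{\cos^2\phi+E\sin^2\phi}=1+2\sum_{l\ge1}\rho^l\cos(2l\phi).$$
The average of $\cos(2l\phi_j)$ over $j$ is $(-1)^{l/2m}$ if $2m$ divides $l$, and zero otherwise. Hence
$$\sum_jp_js_j(E)=\sqrt E\,\frac{1-\rho^{2m}}{1+\rho^{2m}}.\tag{9}$$
Letting $E\to\infty$ gives $\sum_jp_j=2m$. We have $E\partial_Es_j=s_j-s_j^2$ and $E\partial_E\rho=(1-\rho^2)/4$, so differentiating (9) gives
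$$\sum_jp_js_j(E)^2\le\sqrt E\,\big(\tfrac12+m|\rho|^{2m-1}\big).\tag{10}$$

**Step 2: The gain.** Assume $P_n|Y|\le C$. Let $f=N/D$ and $f'=N'/D'$ belong to $\mathcal F_k$, and put $u=f'-f$ and $W=\sqrt{DD'}\ge e^{-B}$. Let $w_i,\beta_i$ be the gating parameters of $f$, and set $E_i=e^{2\beta_i^\top x}D'/D$. For every $t>0$,
$$f+\frac{tE_i}{1+tE_i}\,u=\frac{e^{-\beta_i^\top x}N+te^{\beta_i^\top x}N'}{e^{-\beta_i^\top x}D+te^{\beta_i^\top x}D'}\in\mathcal F_{2k}^B .$$
Furthermore, $\sum_iw_i\sqrt{E_i}=W$. Since $|\log E_i|\le4B$, the corresponding values of $\rho$ satisfy $|\rho|\le\rho_0:=\tanh B$.

Insert $f+s_j(E_i)u$ into (3), and sum with the weights $w_ip_j$. By (9) and (10),
$$2m\,\Gamma(f)\ge2\langle Y-f,Wu\rangle_n-\tfrac34\langle u,Wu\rangle_n-Cm\rho_0^{2m-1}.$$
Exchanging $f$ and $f'$ preserves $W$ and changes the sign of $u$. Adding the two inequalities gives
$$\Gamma(f)+\Gamma(f')\ge\frac{e^{-B}}{4m}\|u\|_n^2-C\rho_0^{2m-1}.$$
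Choose $m\le C\log n$ with $\rho_0^{2m-1}\le1/n$. Then (4) yields
$$R_n(\widehat f_n)\le R_n(\bar f)-\frac c{\log n}\|\widehat f_n-\bar f\|_n^2+\frac Cn .\tag{11}$$

**Step 3: Deviations.** In the uniform norm, (1) is $C$-Lipschitz in $w$ for the $\ell_1$ norm. It is $CL$-Lipschitz in the remaining parameters for the maximum over experts of the Euclidean norm. Hence $\mathcal F_{2k}^B$ has a $1/n$-net whose log-cardinality is at most $H:=Ck(d+q)\log(nL)$.

Let $1\le t\le n$ and $\delta^2=(H+t)/n$. For $f$ in the net and $u=f-\bar f$, the loss difference is $u(f+\bar f-2g)-2\varepsilon u$. Apply Bernstein's inequality to the first term and to $u^2$, and the conditional Gaussian tail bound to the second term. By a union bound, with probability at least $1-Ce^{-t}$, every $f$ in the net satisfies $\|u\|_\mu\le2\|u\|_n+C\delta$ and
$$\mathcal E(f)\le R_n(f)-R_n(\bar f)+C\big(\delta\|u\|_n+\delta^2\big).$$
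We also have $P_n|Y|\le C$ with probability at least $1-e^{-n}$. On that event, the display extends to all $f\in\mathcal F_{2k}^B$, since the discretization error is at most $C/n$.

Combining this with (11) gives $\mathcal E(\widehat f_n)\le C\delta^2\log n$. As $\mathcal E$ is bounded, integrating over $t$ completes the proof. ∎

### A.5. Proof of Theorem 4.1

**Step 1: A symmetric regression function.** Write $x=(v,z)\in\mathbb R^{k-2}\times\mathbb R^3$. Let $S(v)=\varsigma\sum_{i=1}^{k-2}e^{Bv_i}$, with $\varsigma>0$ so small that $S<1$ on the unit ball. For a small $A>0$, define
$$\Phi(v,t)=A\,\frac{S(v)+\sqrt t\sinh\sqrt t}{S(v)+\cosh\sqrt t},$$
which is analytic near $t=0$. Put $\Phi_0=\Phi(\cdot,0)=AS/(1+S)$ and $\Phi_1=\partial_t\Phi(\cdot,0)$. Then $\Phi_1>0$. The Hessian of $\Phi_0$ is positive definite, because $\nabla S\nabla S^\top\preceq S\nabla^2S$ and $S<1$.

For a small $\epsilon>0$ and a unit vector $\omega\in\mathbb R^3$, set
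$$f_\omega(x)=\Phi\big(v,\epsilon(\omega^\top z)^2\big),\qquad g_\epsilon(x)=\Phi(v,\epsilon\|z\|^2)-\epsilon(1-\|x\|^2)\,\partial_t\Phi(v,\epsilon\|z\|^2).$$
The function $f_\omega$ mixes $k-2$ constant experts with the two experts $\pm A\sqrt\epsilon\,\omega^\top z$, whose gating slopes are $\pm\sqrt\epsilon\,(0,\omega)$. For small $A$ and $\epsilon$, we have $f_\omega\in\mathcal F_k$ and $|g_\epsilon|\le M/2$.

For a two-dimensional subspace $\Pi$, let $Q_\Pi$ be the orthogonal projection in $L^2(\mu)$ onto the functions that are affine on each translate of $\Pi$. The gates of a $k$-expert mixture depend on at most $k-1$ linear forms, and $d=k+1$. Hence every mixture of $k$ linear experts lies in the range of some $Q_\Pi$.

Let $\Pi_\omega=\{0\}\times\omega^\perp$, and write $z=s\omega+y$ with $y\in\omega^\perp$. On each disc where $(v,s)$ is fixed, $g_\epsilon$ is radial in $y$, so its best affine fit is its mean. On that disc, $r=\|z\|^2$ is uniform on $[s^2,r_0]$ with $r_0=1-\|v\|^2$, and $g_\epsilon=-\partial_r[(r_0-r)\Phi(v,\epsilon r)]$. Integrating in $r$ gives
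$$Q_{\Pi_\omega}g_\epsilon=f_\omega .\tag{12}$$

**Step 2: The planes $\Pi_\omega$ are optimal.** Let $J(\epsilon,\Pi)=\|g_\epsilon-Q_\Pi g_\epsilon\|_\mu^2$. By symmetry, $J(\epsilon,\Pi_\omega)$ does not depend on $\omega$. We claim that it is the minimum over all planes when $\epsilon$ is small. For $k=2$ there are no other planes, so let $k\ge3$.

Since $\mu$ is rotation invariant, every rotation $O$ satisfies
$$\langle(I-Q_{O\Pi})\varphi,\psi\rangle_\mu=\langle(I-Q_\Pi)(\varphi\circ O),\psi\circ O\rangle_\mu .\tag{13}$$
In particular, $J$ is smooth. By strict convexity of $\Phi_0$, the function $J(0,\cdot)$ vanishes exactly at the planes $\Pi_\omega$. By compactness, it suffices to consider nearby planes. These have the form $\{(Ty,y):y\in\omega^\perp\}$ for some $\omega$ and a small linear map $T$.

By symmetry we may fix $\omega$, and we write $Q_T$ and $J(\epsilon,T)$. The reflection $z\mapsto-z$ shows that $J$ is even in $T$. Also $J(0,0)=\partial_\epsilon J(0,0)=0$. Taylor expansion in $\epsilon$ therefore gives
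$$J(\epsilon,T)-J(\epsilon,0)=J(0,T)+\epsilon\,\partial_\epsilon J(0,T)+\mathcal O(\epsilon^2\|T\|^2).\tag{14}$$
Here $\partial_\epsilon J(0,T)=2\langle(I-Q_T)g_0,\dot g\rangle_\mu$, with $\dot g=\Phi_1(v)(2\|z\|^2+\|v\|^2-1)$.

Expand $g_0=\Phi_0(v)$ around $v-Ty$, which is constant along the plane. The terms of order zero and one lie in the range of $Q_T$. The rest is $\chi_T+\mathcal O(\|T\|^3)$, where $\chi_T=\frac12(Ty)^\top\nabla^2\Phi_0(v)\,Ty$. Applying (13) with $O=I+\mathcal O(\|T\|)$, and then averaging over the direction of $y$, we obtain
$$\begin{aligned}\partial_\epsilon J(0,T)&=2\langle(I-Q_0)\chi_T,\dot g\rangle_\mu+\mathcal O(\|T\|^3)\\&=\mathbb E\Big[\Phi_1\operatorname{tr}(T^\top\nabla^2\Phi_0\,T)\operatorname{Var}(\|y\|^2\mid v,s)\Big]+\mathcal O(\|T\|^3)\ge c\|T\|^2\end{aligned}$$
for small $T$. Since $J(0,T)\ge0$, the expression (14) is non-negative for small $\epsilon$ and $T$. This proves the claim.

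Fix such an $\epsilon>0$. By (12), every $f_\omega$ is a best approximation of $g_\epsilon$ among all mixtures of $k$ linear experts.

**Step 3: Two hypotheses.** Choose two distinct functions $f_+,f_-$ among the $f_\omega$. Put $u=f_+-f_-$ and $g_\pm=g_\epsilon\pm\tau u$ for a small $\tau>0$. For any mixture $f$ of $k$ linear experts, let
$$e(f):=\|f-g_\epsilon\|_\mu^2-\|f_\pm-g_\epsilon\|_\mu^2\ge0 .$$
The excess risk of $f$ under $g_\pm$ is at least
$$L_\pm(f):=e(f)\pm2\tau\langle f_\pm-f,u\rangle_\mu .$$
We have $L_++L_-\ge2\tau\|u\|_\mu^2$. Also $L_\pm\ge-C\tau$, because $e(f)\ge\max(0,\|f\|_\mu^2/2-C)$.

Let $V$ be the total variation distance between the two laws of the sample. Pinsker's inequality gives $V\le C\tau\sqrt n$. Integrating the non-negative functions $L_\pm+C\tau$ against the minimum of the two laws yields
$$\mathbb E_+L_+(\overline f_n)+\mathbb E_-L_-(\overline f_n)\ge2\tau(\|u\|_\mu^2+C)(1-V)-2C\tau .$$
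For $\tau=cn^{-1/2}$ with $c$ small, the right side is at least $\tau\|u\|_\mu^2$. ∎

### A.6. Proof of Theorem 4.2

The upper bound follows from (6). We turn to the lower bound.

**Step 1: Denominators near a rigid mixture.** We use a standard fact about the equations $\prod_{j\le J}(\partial_x-\xi_j)U=0$, where $J$ is fixed and the roots $\xi_j$ lie in a fixed compact interval. A solution depends continuously on the roots and on its $J$ initial values, locally uniformly on $\mathbb C$. By homogeneity and compactness, $\|U\|_\mu$ is uniformly equivalent to the norm of the initial values. This has two consequences:

- **(a)** On any fixed compact subset of $\mathbb C$, we have $|U|\le C\|U\|_\mu$.
- **(b)** A sequence of solutions bounded in $L^2(\mu)$ has a subsequence along which the roots converge and $U$ converges to a solution of the limiting equation.

Choose $\beta_1,\dots,\beta_k\in[-B,B]$ linearly independent over $\mathbb Q$, and put
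$$D_0=\sum_{i=1}^ke^{\beta_ix},\qquad f_0=e^{\beta_1x}/D_0,\qquad B'=B+\kappa .$$
Fix $A_0\in(0,M/2]$ such that $Af_0\in\mathcal F_k$ for all $A\in[0,A_0]$.

Let $\mathcal D$ be the set of sums $D=\sum_{i\le K}w_ie^{\xi_ix}$, with $w$ in the simplex and $|\xi_i|\le B'$, for which $\prod_i(\partial_x-\xi_i)^2(f_0D)=0$. This set is compact and contains $D_0/k$. By Lemma B.2, each $D\in\mathcal D$ has at least three frequencies. If $K=k+1$, each has the same complex zeros as $D_0$.

Let $\Sigma\subset\mathbb C$ be a compact set on which no member of $\mathcal D$ vanishes. We claim that there is $\epsilon>0$ with the following property. If $A>0$, $f\in\mathcal F_K^\kappa$ and $u=f-Af_0$ satisfies $\|u\|_\mu\le\epsilon A$, then $u$ is holomorphic near $\Sigma$ and
$$\max_\Sigma|u|\le C\|u\|_\mu .\tag{15}$$
To see this, write $f=N/D$. Along any sequence with $\|f/A-f_0\|_\mu\to0$, fact (b) applied to $N/A$ shows that all limit points of $D$ lie in $\mathcal D$. Hence $|D|\ge c$ on $\Sigma$ when $\epsilon$ is small. Fact (a), applied to $uDD_0=ND_0-Ae^{\beta_1x}D$, now gives (15).

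**Step 2: An oscillating residual.** Let $\varphi(x)=\tanh(B'x)$. Its small multiples belong to $\mathcal F_K^\kappa$, and its poles nearest to the real line are $\pm z_0$, where $z_0=\mathrm i\pi/(2B')$.

Use the map $z(\zeta)=(\zeta+\zeta^{-1})/2$ on $0<|\zeta|\le1$, and let $\zeta_0$ be the preimage of $z_0$, which is purely imaginary. Let $\mathcal Z$ be the set of $\zeta$ such that $z(\zeta)$ is a zero of a member of $\mathcal D$, or a pole of $\varphi$ other than $\pm z_0$.

Every $D\in\mathcal D$ has a frequency in $(-B',B')$, so $\operatorname{Re}D>0$ on the strip $|\operatorname{Im}z|\le|z_0|$. This strip contains the image of the annulus $|\zeta_0|\le|\zeta|\le1$. By compactness of $\mathcal D$, we get $\sup_{\mathcal Z}|\zeta|<|\zeta_0|$.

We now choose an even real polynomial $b$, with $b(0)=0$ and $|b|\le1$ on the unit disc. We also choose finitely many open discs, with disjoint closures inside $\{|\zeta|<|\zeta_0|\}$, whose union $V$ covers $\mathcal Z\cup\{0\}$. We require
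$$\varrho:=\sup_V|b|<\lambda:=|b(\zeta_0)| .$$

- For general $K$, take $b=\zeta^2$ and a single disc centered at zero.
- For $K=k+1$, the set $\mathcal Z$ accumulates only at zero. Take a disc centered at zero, of small radius $r_0$, whose boundary avoids $\mathcal Z$. Let $b_0$ be an even real polynomial, bounded by one on the unit disc, that vanishes at the finitely many remaining points of $\mathcal Z$ but not at $\zeta_0$. Put $b=\zeta^{2j}b_0$, with $j$ so large that $\lambda\ge|\zeta_0|^{4j}$. Taking small enough discs around the remaining points gives $\varrho\le r_0^{2j}$.

Consequently, the number
$$\vartheta_0:=\frac{\log(1/\lambda)}{2\log(1/\varrho)-\log(1/\lambda)}$$
is less than one, and it can be made arbitrarily small when $K=k+1$.

Define $r_m(\cos t)=\frac M2\operatorname{Im}\big(b(e^{\mathrm it})^m\big)$ for $t\in[0,\pi]$, so that $|r_m|\le M/2$. Substituting $x=\cos t$ gives
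$$\langle r_m,u\rangle_\mu=\frac{\mathrm iM}8\oint_{|\zeta|=1}b(\zeta)^m\,u(z(\zeta))\,z'(\zeta)\,d\zeta .$$
Let $\Sigma$ be the image under $z$ of the closed unit disc minus $V$, and take $\epsilon$ from Step 1. Call $f$ *near* if $\|f-Af_0\|_\mu\le\epsilon A$, and *far* otherwise. Moving the contour to $\partial V$ and using (15), we obtain
$$|\langle r_m,f-Af_0\rangle_\mu|\le C\varrho^m\|f-Af_0\|_\mu\ \text{ for near }f,\qquad|\langle r_m,f_0\rangle_\mu|\le C\varrho^m .\tag{16}$$
For $u=\varphi$, the contour crosses the poles $\pm\zeta_0$, each with residue $b(\zeta_0)^m/B'$. Thus, for large $m$,
$$|\langle r_m,\varphi\rangle_\mu|\ge c\lambda^m .\tag{17}$$
Finally, $r_m$ is orthogonal to all polynomials of degree less than $m-1$. Hence $\langle r_m,\cdot\rangle_\mu\to0$ uniformly on compact subsets of $L^2(\mu)$.

**Step 3: Creating a tie.** Let $\delta=n^{-1/2}$, fix $\vartheta\in(\vartheta_0,1)$, and choose $m$ with $\lambda^m\asymp\delta^\vartheta$. Then
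$$\varrho^{2m}+\delta^2=o(\lambda^m\delta).\tag{18}$$
Take $g=Af_0+r_m$, so that $|g|\le M$. Writing $u=f-Af_0$ and using $Af_0\in\mathcal F_k$, we have
$$\mathcal E(f)\ge\Delta_A(f):=R(f)-R(Af_0)=\|u\|_\mu^2-2\langle r_m,u\rangle_\mu .$$
By (16), $\Delta_A(f)\ge-C\varrho^{2m}$ for near $f$.

Let $I$ be the set of $A\in[0,A_0]$ for which some $f\in\mathcal F_K^\kappa$ satisfies
$$\|u\|_\mu\ge\epsilon A\quad\text{and}\quad\Delta_A(f)\le\delta\|u\|_\mu .\tag{19}$$
This set is closed. For large $n$ it does not contain $A_0$, by the last sentence of Step 2.

It does contain $A=c_1\lambda^m$ for a small constant $c_1$. Indeed, by (16) and (17), one of the functions $f=\pm A\varphi$ satisfies
$$\Delta_A(f)\le CA^2-cA\lambda^m+CA\varrho^m\le-c'\lambda^{2m},$$
and such an $f$ must be far.

Fix $A=\max I$, so that $c_1\lambda^m\le A<A_0$. Let $f^\dagger$ satisfy (19), and put $u^\dagger=f^\dagger-Af_0$. Every far $f$ satisfies
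$$\Delta_A(f)\ge\delta\|u\|_\mu\ge\epsilon A\delta,\tag{20}$$
since otherwise (19) would also hold for a slightly larger $A$.

**Step 4: The LSE is far with positive probability.** We have
$$R_n(f^\dagger)-R_n(Af_0)=P_n\big[(u^\dagger)^2-2r_mu^\dagger\big]-2\langle\varepsilon,u^\dagger\rangle_n .$$
The first term has mean at most $\delta\|u^\dagger\|_\mu$ and variance at most $C\delta^2\|u^\dagger\|_\mu^2$. By Chebyshev's inequality and (7), with probability at least $1/2$ over the inputs, this term is at most $C\delta\|u^\dagger\|_\mu$ and $\|u^\dagger\|_n\ge c\|u^\dagger\|_\mu$.

Given the inputs, the second term is centered Gaussian with variance $4\nu\delta^2\|u^\dagger\|_n^2$. Hence there is a constant $p_0>0$ such that, with probability at least $p_0$,
$$R_n(f^\dagger)-R_n(Af_0)\le-\delta\|u^\dagger\|_\mu\le-\epsilon A\delta .$$

On the other hand, (6) and (16) show that every near $f$ satisfies
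$$R_n(f)-R_n(Af_0)\ge\|u\|_\mu^2-C(\varrho^m+Z_n)\|u\|_\mu\ge-C'(\varrho^{2m}+Z_n^2).$$
By (18) and $\mathbb EZ_n^2\le C\delta^2$, the right side exceeds $-\epsilon A\delta$ with probability tending to one. The LSE is therefore far with probability at least $p_0/2$ for large $n$. By (20) and (18),
$$\mathbb E\,\mathcal E(\widehat f_n^{\,\mathrm{LS}})\ge\tfrac12p_0\epsilon A\delta-C\varrho^{2m}\ge c\,n^{-(1+\vartheta)/2}.$$
This proves the theorem with $\alpha=(1+\vartheta)/2$. ∎

## B. Auxiliary Lemmas

The first lemma uses ideals of analytic germs in the spirit of Watanabe (2009). For related stability results from finitely many measurements, see Alberti & Santacesaria (2022).

We need two classical facts (Zariski & Samuel, 1960). The ring of germs of real-analytic functions at a point is a Noetherian local ring. In such a ring, with maximal ideal $\mathfrak m$, every ideal $\mathfrak a$ satisfies $\bigcap_r(\mathfrak a+\mathfrak m^r)=\mathfrak a$ (Krull's intersection theorem).

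**Lemma B.1.** *Let $\mathbb H$ be a real Hilbert space, and let $\mathcal L$ be a set of continuous linear functionals that separates its points. Let $F$ be an analytic map into $\mathbb H$, defined near a compact subset $\Xi$ of a Euclidean space. Then there are $\ell_1,\dots,\ell_J\in\mathcal L$ and a constant $C$ such that*
$$\|F(\theta)\|\le C\max_j|\ell_j(F(\theta))|\qquad\text{for all }\theta\in\Xi .$$

*Proof.* By compactness, it suffices to work near one point $\theta_0$. Let $\mathfrak a$ be the ideal of germs at $\theta_0$ generated by the functions $\ell\circ F$ with $\ell\in\mathcal L$. Finitely many of these, say $\ell_1\circ F,\dots,\ell_J\circ F$, generate it.

Fix $r\ge1$, and let $\mathbb H_r$ be the span of the Taylor coefficients of $F$ at $\theta_0$ of order less than $r$. This space is finite-dimensional, so the restrictions of the functionals in $\mathcal L$ span its dual. Hence there are finitely many $\lambda_i\in\operatorname{span}\mathcal L$ with $\|v\|^2=\sum_i\lambda_i(v)^2$ for all $v\in\mathbb H_r$.

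The vector $F(\theta)$ differs from an element of $\mathbb H_r$ by $\mathcal O(\|\theta-\theta_0\|^r)$. Therefore the analytic germ $\|F\|^2-\sum_i(\lambda_i\circ F)^2$ lies in $\mathfrak m^r$. Thus $\|F\|^2\in\mathfrak a^2+\mathfrak m^r$ for every $r$, and Krull's theorem gives $\|F\|^2\in\mathfrak a^2$. In other words, near $\theta_0$,
$$\|F\|^2=\sum_{i,j}\varphi_{ij}\,(\ell_i\circ F)(\ell_j\circ F)$$
with analytic, hence locally bounded, functions $\varphi_{ij}$. ∎

An *exponential polynomial* is a finite sum $\sum_\xi p_\xi(x)e^{\xi x}$ with distinct real $\xi$ and non-zero polynomials $p_\xi$. This representation is unique, and the numbers $\xi$ are called its *frequencies*.

**Lemma B.2.** *Let $k\ge3$, let $\beta_1,\dots,\beta_k$ be linearly independent over $\mathbb Q$, and put $D_0=\sum_ie^{\beta_ix}$. Let $D$ be a non-zero exponential polynomial with positive constant coefficients, and suppose that $N=e^{\beta_1x}D/D_0$ is an exponential polynomial. Then $D$ has at least $k$ frequencies. If $N$ and $D$ together have at most $k+1$ frequencies, then $D=ce^{\gamma x}D_0$ for some $c>0$ and $\gamma\in\mathbb R$.*

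*Proof.* Put $E=e^{-\beta_1x}N$, so that $D=ED_0$, and let $S$ be the frequency set of $E$. On the rational span of $S$ and the $\beta_j$, choose $\mathbb Q$-linear functionals $\lambda_i$ with $\lambda_i(\beta_j)=\mathbf 1\{i=j\}$. Let $s_i$ maximize $\lambda_i$ on $S$.

If $s_i+\beta_i=s+\beta_j$ with $s\in S$ and $j\ne i$, then $\lambda_i(s)=\lambda_i(s_i)+1$, which is impossible. So the $k$ numbers $s_i+\beta_i$ are distinct frequencies of $D$. For $i\ge2$, they also lie outside $S+\beta_1$, which is the frequency set of $N$. Hence $N$ and $D$ together have at least $|S|+k-1$ frequencies.

Suppose now that they have at most $k+1$, so that $|S|\le2$. If $S=\{s,s'\}$ with $s\neq s'$, rational independence implies that the sets $\{s+\beta_i\}_i$ and $\{s'+\beta_i\}_i$ share at most one point. Both coefficients of $E$ then occur as coefficients of $D$, so they are positive constants and nothing cancels. This gives $D$ at least $2k-1>k+1$ frequencies, a contradiction. Thus $|S|=1$, and the single coefficient of $E$ is a positive constant. ∎
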